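# Optimal Tucker Tensor Train Ranks for Covariance-Whitened Derivative Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

A high-order Taylor surrogate is practical only if its derivative tensors can be compressed. Alger, Christierson, Chen and Ghattas bounded the induced-norm error of Tucker tensor train compression by Hilbert–Schmidt tails of tensor powers of the covariance square root $C$. We determine the worst-case error for every compact $C$, up to factors in the error and in the ranks that depend only on the derivative order. Each tail is replaced by a single product of eigenvalues. If the eigenvalues of $C$ decay like $i^{-\beta}$, the algebraic rate in the rank $r$ improves from $r^{-\beta+1/2}$ to $r^{-\beta}$, for every $\beta>0$. For a fixed finite-dimensional output it improves to $r^{-2\beta}$. Matching lower bounds identify all logarithmic factors. For infinite-dimensional outputs, the optimal error at rank $r$ is attained from $r$ directionally symmetric probes.

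## 1 Introduction

Inverse problems and uncertainty quantification often call for a cheap local model of a map $f(x)=q(\theta_0+Cx)$ between Hilbert spaces, where $q$ is a simulator and $C^2$ is the covariance of its parameter. Alger et al. (2026) build such a model by storing each derivative $D^kf(0)$ as a Tucker tensor train. Its cost is governed by the ranks needed to reach a given accuracy.

Their main theorem (Theorem 14) assumes that $C$ is Hilbert–Schmidt. Let $\gamma_{j,1}\ge\gamma_{j,2}\ge\cdots$ be the eigenvalues of $C^{\otimes j}$, and put
$$\epsilon_j=\|C\|_{\rm HS}^{-j}\Big(\sum_{m>r_j}\gamma_{j,m}^2\Big)^{1/2}.$$
The theorem provides $T$ with tensor train ranks $(1,r_1,\dots,r_k,1)$ and Tucker ranks $(r_1,\dots,r_1,r_k)$ such that, in the induced norm,
$$\|D^kf(0)-T\|\le 2(2k-1)\,\|D^kq(\theta_0)\|\,\|C\|_{\rm HS}^k\sum_{j=1}^k\epsilon_j. \tag{1}$$
If $C$ has eigenvalues $\lambda_i=i^{-\beta}$ with $\beta>1/2$, the resulting rate is $\sum_j r_j^{-\beta+1/2}(\log r_j)^{\beta(j-1)}$ (their Corollary 15).

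This paper finds the optimal form of (1). With the same ranks and the same norm, and for any compact $C$, we prove
$$\|D^kf(0)-T\|\le 2^{(k-1)/2}\,\|D^kq(\theta_0)\|\,\max_{1\le j\le k}\lambda_1^{k-j}\sigma_{j,r_j+1}. \tag{2}$$
Here $\sigma_{j,m}\le\gamma_{j,m}$ is the $m$th eigenvalue of $C^{\otimes j}$ on symmetric tensors. Inequality (2) is a special case of Theorem 7, which also exploits a small or smoothed output space and includes a matching lower bound.

The closest related results concern a single edge of the network. The rank at the output edge controls a Kolmogorov width of the range of $D^kf(0)$. Improving on Cohen and DeVore (2016), Li and Zhang (2026) show that holomorphic maps send sets with widths $O(n^{-\beta})$ to sets with widths $O(n^{-t})$ for every $t<\beta$. They also give a quadratic example with widths of order $n^{-\beta}(\log n)^\beta$. So at the output edge, the exponent $\beta$ was available up to an arbitrarily small loss. Block decompositions likewise bound approximation numbers of tensor products of operators, generally with extra logarithmic factors (König, 1984; Anoussis et al., 2011). For Hilbert tensor norms the exact answer is the rearranged sequence of products of singular values (Krieg, 2018). Our bounds hold in the induced norm, for arbitrary spectra, and at all edges at once.

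Several of the tools are classical. The upper bound writes an entrywise multiplier as an average over a unitary group, as Bhatia et al. (1983) did for operator equations. The general lower bound counts sign patterns of low-rank matrices, following Warren (1968) and Alon et al. (1985). It also controls a random tensor by the norms of its fibers. General estimates of that kind are due to Boedihardjo (2024) and Dai and Wang (2026); we give a direct proof of the case we need.

### 1.1 Contributions

**An error bound without spectral tails.** One explicit filter, applied to the entries of the derivative tensor, gives a symmetric approximant that meets all rank constraints simultaneously (Proposition 1).

**Matching lower bounds.** The bound is optimal for every input spectrum, output space and choice of ranks (Theorem 7). Corollary 8 lists the resulting rates.

**Dependence on the order.** The constant in (2) must grow exponentially in $k$ (Proposition 9). A second estimate improves (1) for all parameter values, including those where this constant matters (Proposition 10).

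**Recovery from probes.** An approximant satisfying (2), up to an arbitrarily small additional error, can be computed from $r_k$ prescribed symmetric probes. For infinite-dimensional outputs, adaptive, asymmetric and reverse probes cannot do essentially better (Theorem 11).

## 2 Problem setting

> **Worst-case compression problem.** Given the spectrum of $C$ and a bound on $\|D^kq(\theta_0)\|$, find the smallest induced-norm error that Tucker tensor trains of prescribed ranks can guarantee for $D^kf(0)$.

### 2.1 Setting

Let $X$ and $Y$ be real separable Hilbert spaces. Let $C:X\to X$ be nonzero, compact, self-adjoint and positive semidefinite. To allow for smoothing of the output, let $W:Y\to Y$ be either the identity or an operator with the same four properties. For $q$ with $k$ continuous derivatives, set
$$f(x)=Wq(\theta_0+Cx).$$
Alger et al. treat $W=I$. Separability is no restriction, since $C$ is compact.

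With $B=D^kq(\theta_0)$, the tensor to be approximated is
$$F(x_1,\dots,x_k)=F_B(x_1,\dots,x_k):=WB(Cx_1,\dots,Cx_k).$$
The induced norm is $\|B\|=\sup_{\|x_l\|\le1}\|B(x_1,\dots,x_k)\|$. "Symmetric" always refers to the $k$ inputs. Every bounded symmetric $B$ is the $k$th derivative of a polynomial $q$.

Let $\mathcal T(\mathbf r)$ be the set of multilinear functions, symmetric or not, that have a Tucker tensor train with tensor train ranks at most $(1,r_1,\dots,r_k,1)$ and Tucker ranks at most $(r_1,\dots,r_1,r_k)$. All $r_j$ are positive integers. The worst-case error is
$$E(\mathbf r)=\sup_{B\text{ symmetric},\ \|B\|\le1}\ \ \inf_{T\in\mathcal T(\mathbf r)}\|F_B-T\|.$$

### 2.2 Edge values

Let $(\lambda_i,u_i)$ and $(\mu_p,v_p)$ be the positive eigenvalues and orthonormal eigenvectors of $C$ and $W$, in nonincreasing order. Finite eigenvalue sequences are padded with zeros. Counting multiplicities, define

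- $\sigma_{j,m}$ as the $m$th largest of the numbers $\lambda_{i_1}\cdots\lambda_{i_j}$ with $i_1\le\dots\le i_j$;
- $\rho_{l,m}$ as the $m$th largest of the numbers $\lambda_{i_1}\cdots\lambda_{i_l}\mu_p$ with $i_1\le\dots\le i_l$ and $p\ge1$.

In particular $\rho_{0,m}=\mu_m$. The *value of edge $j$ at rank $r$* is
$$\delta_j(r)=\min_{a+b=r,\ a,b\ge0}\sigma_{j,a+1}\,\rho_{k-j,b+1}.$$
It is nonincreasing in $r$, and
$$\sigma_{j,r+1}\,\rho_{k-j,r+1}\le\delta_j(r)\le\sigma_{j,\lfloor r/2\rfloor+1}\,\rho_{k-j,\lfloor r/2\rfloor+1}. \tag{3}$$
If $W=I$, then $\delta_j(r)\le\lambda_1^{k-j}\sigma_{j,r+1}$. Equality holds if also $\dim Y=\infty$, because then $\rho_{l,m}=\lambda_1^l$ for all $m$. We call this the *unweighted case*.

## 3 Preliminaries

**Arrays.** Put $d=k+1$. For $\mathbf i=(i_1,\dots,i_k,p)$ write
$$B[\mathbf i]=\langle B(u_{i_1},\dots,u_{i_k}),v_p\rangle,\qquad g(\mathbf i)=\lambda_{i_1}\cdots\lambda_{i_k}\mu_p,$$
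so that $F[\mathbf i]=g(\mathbf i)B[\mathbf i]$. A tensor *specified by its entries* vanishes when an input lies in $\ker C$ and takes values in $(\ker W)^\perp$, as $F$ does. An *$l$-fiber* is obtained by fixing all indices except the $l$th. The Euclidean norm of any fiber is at most the induced norm.

For a multi-index $\nu$, we write $u^\nu$ for the argument list containing $\nu_i$ copies of $u_i$. We also write $\lambda^\nu=\prod\lambda_i^{\nu_i}$, $\nu!=\prod\nu_i!$ and $\nu^\nu=\prod\nu_i^{\nu_i}$.

**Ranks.** The $j$th *unfolding* separates the first $j$ indices from the others. A *matricization* separates one index from the others. The minimal tensor train and Tucker ranks of a finite-dimensional tensor are the ranks of its unfoldings and matricizations, and one Tucker tensor train attains them all (Oseledets, 2011; Alger et al., 2026, Appendix A.2).

The same holds for a bounded tensor whose matricizations have finite rank, since it is carried by finite-dimensional subspaces. The output matricization has the rank of the $k$th unfolding. For symmetric $T$, every input matricization has the rank of the first unfolding. Hence a bounded symmetric $T$ lies in $\mathcal T(\mathbf r)$ exactly when its $j$th unfolding has rank at most $r_j$ for $j=1,\dots,k$.

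**Complexification.** The complex multilinear extension of $B$ satisfies
$$\|B(z_1,\dots,z_k)\|\le2^{(k-1)/2}\|B\|\prod_l\|z_l\|. \tag{4}$$
To see this, expand the first $k-1$ arguments into real and imaginary parts and use $\|\operatorname{Re}z\|+\|\operatorname{Im}z\|\le\sqrt2\|z\|$. The last argument costs nothing, because complexification preserves the norm of a linear map between Hilbert spaces.

**Classical results.** Besides Hoeffding's inequality, we use the following.

- Real polynomials $p_1,\dots,p_P$ of degree at most $D$ in $V\le P$ variables produce at most $(4eDP/V)^V$ sign vectors in $\{\pm1\}^P$ (Warren, 1968).
- A bounded symmetric form $b$ on a real Hilbert space has $\|b\|=\sup_{\|x\|=1}|b(x,\dots,x)|$ (Banach, 1938).
- A monic polynomial of degree $L\ge1$ has maximum modulus at least $2(a/2)^L$ on $[-a,a]$ (Chebyshev).

## 4 Error bounds

We begin with the approximant (Proposition 1). A tensor supported where $g$ is large has small ranks (Lemma 2), and a suitable filter produces such a tensor at little cost (Lemma 3). We then construct derivative tensors that resist compression at a given edge (Propositions 4 and 6). The two directions are combined in Theorem 7. All optimality statements concern the worst case over $B$; a particular simulator may admit smaller ranks.

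### 4.1 Approximation by spectral filtering

For $\tau>0$, specify $T_\tau$ by the entries
$$T_\tau[\mathbf i]=\Big(1-\frac{\tau^2}{g(\mathbf i)^2}\Big)_+F[\mathbf i], \tag{5}$$
and put $T_0=F$. Only finitely many input tuples contribute to (5), so $T_\tau$ is bounded. It is also symmetric. For a power-law spectrum, (5) is a Riesz mean over a hyperbolic cross.

**Proposition 1 (Filtered derivative tensors are Tucker tensor trains).** *If $\tau\ge\max_j\delta_j(r_j)$, then $T_\tau\in\mathcal T(\mathbf r)$ and*
$$\|F-T_\tau\|\le2^{(k-1)/2}\|B\|\,\tau.$$

The two assertions are the next two lemmas.

**Lemma 2 (Support controls ranks).** *Let $\tau\ge\max_j\delta_j(r_j)$. Let $T$ be a bounded symmetric tensor, specified by its entries, with $T[\mathbf i]=0$ whenever $g(\mathbf i)\le\tau$. Then $T\in\mathcal T(\mathbf r)$.*

*Proof.* Consider the $j$th unfolding. By symmetry, its rank is unchanged if we keep only the rows with $i_1\le\dots\le i_j$ and the columns with $i_{j+1}\le\dots\le i_k$. Give each row the weight $\lambda_{i_1}\cdots\lambda_{i_j}$ and each column the weight $\lambda_{i_{j+1}}\cdots\lambda_{i_k}\mu_p$.

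Let $a+b=r_j$ attain the minimum defining $\delta_j(r_j)$. At most $a$ rows have weight above $\sigma_{j,a+1}$, and at most $b$ columns have weight above $\rho_{k-j,b+1}$. Every entry outside these rows and columns has $g\le\delta_j(r_j)\le\tau$, so it vanishes. The rank is therefore at most $a+b$. ∎

**Lemma 3 (Error of the filter).** *For every $\tau\ge0$, $\|F-T_\tau\|\le2^{(k-1)/2}\|B\|\,\tau$.*

*Proof.* We may assume $\tau>0$. The entries of $F-T_\tau$ are $\min(g,\tau^2/g)\,B[\mathbf i]$, where $g=g(\mathbf i)$. The Fourier transform of the Cauchy density gives
$$\min(g,\tau^2/g)=\tau e^{-|\log(g/\tau)|}=\tau\int_{\mathbb R}(g/\tau)^{\mathrm it}\,\frac{dt}{\pi(1+t^2)}. \tag{6}$$
Let $x_1,\dots,x_k$ and $\omega$ be unit vectors that are finite combinations of the $u_i$ and of the $v_p$, respectively. Define the complex unit vectors
$$x_l(t)=\sum_i\lambda_i^{\mathrm it}\langle x_l,u_i\rangle u_i,\qquad \omega(t)=\sum_p\mu_p^{\mathrm it}\langle\omega,v_p\rangle v_p.$$
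Since $g(\mathbf i)^{\mathrm it}$ is a product with one factor for each index, (6) yields
$$\langle(F-T_\tau)(x_1,\dots,x_k),\omega\rangle=\tau\int_{\mathbb R}\tau^{-\mathrm it}\,\big\langle B(x_1(t),\dots,x_k(t)),\omega(t)\big\rangle\,\frac{dt}{\pi(1+t^2)},$$
where the inner product is extended bilinearly. By (4), the pairing under the integral has modulus at most $2^{(k-1)/2}\|B\|$. The Cauchy density has mass one, and the claim follows by density. ∎

### 4.2 Lower bounds

**Proposition 4 (An incompressible tensor for each edge).** *There are $c_k>0$ and an integer $K_k$, depending only on $k$, with the following property. For all $1\le j\le k$ and $r\ge1$ there is a symmetric $B$ with $\|B\|\le1$ such that*
$$\|F_B-T\|\ge c_k\,\delta_j(K_kr)$$
*for every $T$ whose $j$th unfolding has rank at most $r$.*

We will place random signs on the entries where $g$ is large, scaled according to the longest fiber through each entry. The next lemma bounds the norm of such a tensor.

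Let $I_a=\{2^a,\dots,2^{a+1}-1\}$ for $a\ge0$. A *dyadic block* is a set $I_{\mathbf a}=I_{a_1}\times\dots\times I_{a_d}$. An *orbit* is an orbit in $\mathbb N^d$ under permutations of the first $k$ indices. Let $\xi$ be a random array that is constant on each orbit, with independent uniform signs on distinct orbits.

**Lemma 5 (Random signs with block-constant amplitudes).** *There is $A=A(k)$ such that the following holds with probability at least $3/4$. Whenever $w$ is finitely supported, is constant on dyadic blocks, and has all fibers of Euclidean norm at most $1$, the entrywise product satisfies $\|w\xi\|\le A$.*

The proof is in Appendix A. It uses one net for each dyadic scale and sums the scales by Cauchy–Schwarz.

*Proof of Proposition 4.* Let $m=Kr$, where the integer $K\ge2$ is chosen in Part 2, and put $t=\sigma_{j,m}\rho_{k-j,m}$. By (3), $t\ge\delta_j(2Kr)$. It therefore suffices to prove $\|F_B-T\|\ge c_kt$, and we may assume $t>0$.

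**Part 1: the amplitudes.** Use the sorted row and column indices, and their weights, from the proof of Lemma 2. Among the rows of weight at least $\sigma_{j,m}$, let $\mathcal L$ consist of $m$ with the smallest coordinate sums. Choose $m$ columns $\mathcal R$ of weight at least $\rho_{k-j,m}$ in the same way. Lowering a coordinate and sorting again does not reduce the weight, and it strictly reduces the sum. Hence both sets are closed under this operation.

Let $\Omega$ be the union of the orbits that meet $\mathcal L\times\mathcal R$. It is closed under lowering coordinates, and $|\Omega|\le k!\,m^2$. Let $\widehat\Omega$ be the union of the dyadic blocks that meet $\Omega$. The coordinatewise map $i\mapsto\lceil i/2\rceil$ sends $\widehat\Omega$ into $\Omega$, so
$$|\widehat\Omega|\le2^dk!\,m^2. \tag{7}$$

For $\mathbf i\in\widehat\Omega$, let $h_l(\mathbf i)$ be the number of points of $\widehat\Omega$ on the $l$-fiber through $\mathbf i$. Set
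$$w[\mathbf i]=\big(\max_lh_l(\mathbf i)\big)^{-1/2}$$
on $\widehat\Omega$, and $w=0$ elsewhere. This array is symmetric and constant on dyadic blocks. Since $w^2\le1/h_l$, all its fibers have norm at most $1$.

**Part 2: the signs.** The entries of a product of an $m\times r$ and an $r\times m$ matrix are $m^2$ quadratic polynomials in $2mr$ variables. By Warren's theorem they produce at most $(4eK)^{2Kr^2}$ sign matrices with entries $\pm1$.

The set $\mathcal L\times\mathcal R$ contains $N\ge m^2/k!$ points from distinct orbits. By Hoeffding's inequality, a fixed sign matrix differs from $\xi$ at fewer than $N/4$ of these points with probability at most $e^{-N/8}$. Choose $K$, depending only on $k$, so that
$$\frac{K^2}{8\,k!}-2K\log(4eK)\ge1.$$
A union bound shows that, with probability at least $1-e^{-1}$, each of the sign matrices above differs from $\xi$ in at least $m^2/(4\,k!)$ places.

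Fix $\xi$ with this property and with that of Lemma 5. Specify $B$ by $B[\mathbf i]=w[\mathbf i]\xi[\mathbf i]/A$, omitting index values for which there is no eigenvector. Then $B$ is symmetric and $\|B\|\le1$.

**Part 3: a fiber with large error.** The submatrix of $T$ on $\mathcal L\times\mathcal R$ has rank at most $r$. A small generic perturbation of its two factors makes all its entries nonzero and preserves the signs of the nonzero ones. By Part 2, the set
$$\mathcal D=\{\mathbf i\in\mathcal L\times\mathcal R:\ \xi[\mathbf i]\,T[\mathbf i]\le0\}$$
has at least $m^2/(4\,k!)$ points. On $\mathcal D$ we have $|(F_B-T)[\mathbf i]|\ge t\,w[\mathbf i]/A$.

For some $l$, the set $\mathcal D_l$ of points of $\mathcal D$ at which $w^2=1/h_l$ has size at least $|\mathcal D|/d$. By (7), its density in $\widehat\Omega$ is at least $\kappa=(4d\,2^d\,k!^2)^{-1}$. The $l$-fibers partition $\widehat\Omega$. So some $l$-fiber contains $h\ge1$ points of $\widehat\Omega$, of which at least $\kappa h$ lie in $\mathcal D_l$. On that fiber, $F_B-T$ has squared norm at least $\kappa h\cdot t^2/(A^2h)$. This proves the proposition with $c_k=\sqrt\kappa/A$ and $K_k=2K$. ∎

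In the unweighted case there is an explicit example, for which the factor $K_k$ can be taken close to one.

**Proposition 6 (The symmetrized product).** *Let $H$ be the symmetric subspace of the Hilbert tensor power $X^{\otimes k}$. Let $S(x_1,\dots,x_k)$ be the orthogonal projection of $x_1\otimes\dots\otimes x_k$ onto $H$. Let $\Pi$ be an orthogonal projector on $H$ whose kernel has dimension at most $r$, and put*
$$G(x_1,\dots,x_j)=\Pi S(Cx_1,\dots,Cx_j,Cu_1,\dots,Cu_1).$$
*Then for every $m>r$,*
$$\|G\|\ge(4e)^{-k/2}\sqrt{1-r/m}\ \lambda_1^{k-j}\sigma_{j,m}.$$

The proof, in Appendix A, uses the standard lower bound for the widths of an orthogonal system, as does the quadratic example of Li and Zhang (2026).

### 4.3 Matching bounds: main theorem

**Theorem 7 (Optimal Tucker tensor train approximation of derivative tensors).** *In the setting of Section 2, for every $\mathbf r$ there is a symmetric $T\in\mathcal T(\mathbf r)$ with*
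$$\|D^kf(0)-T\|\le2^{(k-1)/2}\,\|D^kq(\theta_0)\|\,\max_j\delta_j(r_j).$$
*With $c_k$ and $K_k$ depending only on $k$,*
$$c_k\max_j\delta_j(K_kr_j)\ \le\ E(\mathbf r)\ \le\ 2^{(k-1)/2}\max_j\delta_j(r_j). \tag{8}$$
*In the unweighted case we also have, for every $j$ and every $m>r_j$,*
$$E(\mathbf r)\ge(4e)^{-k/2}\sqrt{1-r_j/m}\ \lambda_1^{k-j}\sigma_{j,m}. \tag{9}$$

*Proof.* The upper bounds are Proposition 1. The lower bound in (8) is Proposition 4, applied at each edge.

For (9), regard $H$ as a closed subspace of $Y$ and take $B=S$, which has norm at most $1$. If $T\in\mathcal T(\mathbf r)$, the vectors $T(x_1,\dots,x_j,u_1,\dots,u_1)$ span a space of dimension at most $r_j$. Let the kernel of $\Pi$ be the orthogonal projection of this space onto $H$. Then $\|F_B-T\|\ge\|G\|$, and Proposition 6 applies. ∎

Taking $W=I$ gives (2). The theorem also covers arbitrary Tucker ranks $(n_1,\dots,n_{k+1})$: first replace $r_1$ by $\min(r_1,n_1,\dots,n_k)$, and then $r_k$ by $\min(r_k,n_{k+1})$. The upper bound is immediate. For the lower bound, $F_B$ is symmetric, so any input of $T$ can be moved to the first position without changing the error.

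**Corollary 8 (Exact rates).**

*(a) Suppose $\lambda_i\asymp i^{-\beta}$ with $\beta>0$, and all $r_j\ge2$. Then $E(\mathbf r)\asymp\max_j\phi_j(r_j)$, where $\phi_j$ is given below. The implied constants do not depend on $\mathbf r$.*

| Output | $\phi_j(r)$ for $j<k$ | $\phi_k(r)$ |
|---|---|---|
| $W=I$, $\dim Y=\infty$ | $r^{-\beta}(\log r)^{\beta(j-1)}$ | $r^{-\beta}(\log r)^{\beta(k-1)}$ |
| $\mu_p\asymp p^{-\alpha}$, $0<\alpha<\beta$ | $r^{-\alpha-\beta}(\log r)^{\beta(j-1)}$ | $r^{-\alpha-\beta}(\log r)^{\beta(k-1)}$ |
| $\mu_p\asymp p^{-\beta}$ | $r^{-2\beta}(\log r)^{\beta(k-1)}$ | $r^{-2\beta}(\log r)^{\beta(k-1)}$ |
| $\mu_p\asymp p^{-\alpha}$, $\alpha>\beta$ | $r^{-2\beta}(\log r)^{\beta(k-2)}$ | $r^{-\alpha-\beta}(\log r)^{\beta(k-1)}$ |
| $W=I$, $\dim Y=M$ fixed, $r_k\ge M$ | $r^{-2\beta}(\log r)^{\beta(k-2)}$ | $0$ |

*(b) In the unweighted case with $\lambda_i=e^{-bi}$, $b>0$,*
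$$\log E(r,\dots,r)=-(1+o(1))\,b\,(k!^2\,r)^{1/k}\qquad(r\to\infty).$$

The proof is a lattice point count, given in Appendix A. The first and last rows lie in the setting of Alger et al. when $\beta>1/2$. They improve the algebraic rate of (1) by $1/2$ and by $\beta+1/2$, respectively; the constants in the last row depend on $M$. In part (b), inequality (1) gives only the exponent $b(k!\,r)^{1/k}$, because it counts ordered tuples.

### 4.4 Dependence on the derivative order

The factor $2^{(k-1)/2}$ enters only through (4), and over complex Hilbert spaces the same proof gives the constant $1$. Over the reals, exponential growth cannot be avoided.

**Proposition 9 (An exponential constant is necessary).** *Let $k\ge30$ and $L=\lfloor k/30\rfloor$. There is an unweighted example with $X=\mathbb R^2$ in which*
$$E(L,\dots,L)\ge e^{(L-1)/2}\max_j\delta_j(L)>0.$$

The proof is in Appendix A. For large $k$ and small ranks, the right side of (1) can be smaller than that of (2). The next estimate covers this range as well. It is smaller than (1) by a factor of at least $2(2k-1)/\sqrt k$, and it holds in the stronger Hilbert–Schmidt norm.

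**Proposition 10 (Tail bound in the Hilbert–Schmidt norm).** *If $W=I$ and $C$ is Hilbert–Schmidt, there is $T\in\mathcal T(\mathbf r)$ with*
$$\|F-T\|\le\|F-T\|_{\rm HS}\le\|B\|\,\|C\|_{\rm HS}^k\Big(k\epsilon_1^2+\sum_{j=2}^k\epsilon_j^2\Big)^{1/2}.$$

*Proof.* For $j\ge2$, let $\Lambda_j$ consist of $r_j$ ordered $j$-tuples with the largest eigenvalue products. Keep the vector $F(u_{i_1},\dots,u_{i_k})$ if $i_l\le r_1$ for all $l$ and $(i_1,\dots,i_j)\in\Lambda_j$ for all $j\ge2$. Otherwise replace it by zero.

The resulting $T$ has at most $r_1$ nonzero rows in each input matricization, and at most $r_j$ in the $j$th unfolding. Thus $T\in\mathcal T(\mathbf r)$. A discarded vector has squared norm at most $\|B\|^2\lambda_{i_1}^2\cdots\lambda_{i_k}^2$. Summing over the tuples that violate each of the $2k-1$ conditions gives the bound. ∎

## 5 Recovery from probes

For an implicit simulator, $F$ is available through *forward probes* $F(x_1,\dots,x_k)$ and *reverse probes* $\langle F(x_1,\dots,x_{k-1},\cdot),\omega\rangle$. The cheapest are the *directionally symmetric* ones, in which all the $x_l$ coincide. Griewank et al. (2000) recover a full derivative tensor from one such direction per distinct entry. The same count is possible on the support of (5).

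**Theorem 11 (Probe complexity).** *Let $W=I$.*

*(a) Let $\tau=\max_j\lambda_1^{k-j}\sigma_{j,r_j+1}$ and $\eta>0$. There are at most $r_k$ directions, independent of $B$, whose directionally symmetric forward probes determine, by a linear formula, a tensor $T\in\mathcal T(\mathbf r)$ with*
$$\|F-T\|\le\big(2^{(k-1)/2}\tau+\eta\big)\|B\|.$$

*(b) Let $\dim Y=\infty$. Consider a deterministic algorithm that makes at most $n$ forward or reverse probes, chosen adaptively, and returns any multilinear function. For every $m>n$, its worst-case error over symmetric $B$ with $\|B\|\le1$ is at least*
$$(4e)^{-k/2}\sqrt{1-n/m}\ \sigma_{k,m}.$$

*Proof.* (a) Let $\Lambda=\{\nu:|\nu|=k,\ \lambda^\nu>\tau\}$. Then $|\Lambda|\le r_k$, and $T_\tau$ depends only on the vectors $F(u^\nu)$ with $\nu\in\Lambda$. Probe the polynomial $P(x)=F(x,\dots,x)$ at the points
$$x_\nu=u_1+h\sum_{i\ge2}\nu_iu_i,\qquad\nu\in\Lambda.$$
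Write $\nu'=(\nu_2,\nu_3,\dots)$. Replacing an index by $1$ does not decrease $\lambda^\nu$, so the set $\{\nu':\nu\in\Lambda\}$ is closed under lowering coordinates. Hence the mixed forward difference $\Delta_h^{\nu'}P(u_1)$, taken in the directions $u_2,u_3,\dots$, uses only probed values.

As $h\to0$, uniformly over $\|B\|\le1$,
$$h^{-|\nu'|}\Delta_h^{\nu'}P(u_1)\longrightarrow\partial^{\nu'}P(u_1)=\frac{k!}{\nu_1!}F(u^\nu).$$
Use the resulting approximations of $F(u^\nu)$ in (5). The tensor obtained lies in $\mathcal T(\mathbf r)$ by Lemma 2. For small $h$ it is within $\eta\|B\|$ of $T_\tau$, and Lemma 3 completes the proof.

(b) Answer every probe by zero. Let the kernel of $\Pi$ be spanned by the vectors $S(Cx_1,\dots,Cx_k)$ arising from the forward probes. Let $V:H\to Y$ be a linear isometry whose range is orthogonal to every $\omega$ used in a reverse probe.

Both tensors $B=\pm V\Pi S$ have norm at most $1$ and agree with all the answers. For one of them, the error is at least $\|F_B\|$. Now apply Proposition 6 with $j=k$. ∎

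Padding a $j$-tuple with ones shows that $\lambda_1^{k-j}\sigma_{j,m}\le\sigma_{k,m}$. So if all ranks equal $r$, part (a) reaches an error of order $\sigma_{k,r+1}$ with $r$ probes. By part (b), no deterministic method with $r$ probes does better than order $\sigma_{k,2r}$.

Small steps $h$ amplify rounding errors. They can be avoided by polarization, which gives each $F(u^\nu)$ exactly from $2^{k-1}$ symmetric probes, and hence gives $T_\tau$ from at most $2^{k-1}r_k$ of them.

## 6 Conclusion

The worst-case error of Tucker tensor train compression is determined by one number at each edge: a product of spectral values from the two sides of that edge. An explicit filter attains this error, and compactness of $C$ is enough. Compared with the earlier tail bound, the rate gains half a power of the rank in general, and more when the output is small or smoothed.

Three questions remain. We have not optimized $c_k$ and $K_k$, and the best base of the exponential in Section 4.4 is not determined. Theorem 11 uses prescribed directions and exact data, so it does not analyze the random probes or the nonconvex fitting methods of Alger et al. Finally, our lower bounds range over all bounded derivative tensors, and the optimal ranks for a specific PDE may be lower.

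## Appendix A Additional proofs

*Proof of Lemma 5.* For sequences $x_1,\dots,x_d$, let $x_{l,a}$ be the restriction of $x_l$ to $I_a$, and put
$$\xi_{\mathbf a}(x)=\sum_{\mathbf i\in I_{\mathbf a}}\xi[\mathbf i]\,x_1[i_1]\cdots x_d[i_d].$$

**Part 1: one scale.** For each integer $c\ge0$, consider the $(d+1)$-linear form
$$\Phi_c(x_1,\dots,x_d,y)=\sum_{\mathbf a\in\{0,\dots,c\}^d}y_{\mathbf a}\,\xi_{\mathbf a}(x).$$
Here $x_l\in\mathbb R^{2^{c+1}-1}$ carries the norm $\max_a\|x_{l,a}\|$, and $y$ carries the Euclidean norm. The dimensions of these spaces sum to at most $D2^c$, where $D=D(k)$.

For fixed arguments in the unit balls, the coefficients of the $\xi[\mathbf i]$ have sum of squares at most $1$. After the terms in each orbit are merged, this sum is at most $k!$. Hoeffding's inequality gives
$$\mathbb P(|\Phi_c|>s)\le2e^{-s^2/(2\,k!)}.$$

Take $1/(2d+2)$-nets of the $d+1$ unit balls. By the volume bound, their product can be chosen with at most $(4d+5)^{D2^c}$ points. Replacing one argument at a time shows that the norm of $\Phi_c$ is at most twice its largest modulus on this product.

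Take $s=A_02^{c/2}$ with $A_0=A_0(k)$ large. A union bound over the nets and over $c$ shows that, with probability at least $3/4$, every $\Phi_c$ has norm at most $2A_02^{c/2}$. Normalize each nonzero $x_{l,a}$ and absorb its norm into $y$. On this event we obtain, for all $c$, $x$ and $y$,
$$\Big|\sum_{\mathbf a\in\{0,\dots,c\}^d}y_{\mathbf a}\,\xi_{\mathbf a}(x)\Big|\le2A_0\,2^{c/2}\Big(\sum_{\mathbf a}y_{\mathbf a}^2\prod_l\|x_{l,a_l}\|^2\Big)^{1/2}. \tag{10}$$

**Part 2: summing the scales.** Let the $x_l$ be Euclidean unit vectors, and let $w_{\mathbf a}$ be the value of $w$ on $I_{\mathbf a}$. Group the blocks according to $c=\max_la_l$ and the first position $l$ where this maximum occurs. By (10), the group $(l,c)$ contributes at most
$$2A_0\,\|x_{l,c}\|\Big(\sum_{\mathbf a:\,a_l=c}2^{c}\,w_{\mathbf a}^2\prod_{l'\ne l}\|x_{l',a_{l'}}\|^2\Big)^{1/2}$$
in modulus to $\sum_{\mathbf a}w_{\mathbf a}\xi_{\mathbf a}(x)$. By Cauchy–Schwarz, the sum over $c$ is at most
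$$2A_0\Big(\sum_{(a_{l'})_{l'\ne l}}\ \prod_{l'\ne l}\|x_{l',a_{l'}}\|^2\sum_{a_l}2^{a_l}w_{\mathbf a}^2\Big)^{1/2}\le2A_0,$$
because the innermost sum is the squared norm of an $l$-fiber of $w$. Summing over $l$ gives $A=2dA_0$. ∎

*Proof of Proposition 6.* We may assume $\sigma_{j,m}>0$. Choose $m$ multi-indices $\nu$ with $|\nu|=j$ and $\lambda^\nu\ge\sigma_{j,m}$. Put
$$s_\nu=\lambda_1^{k-j}\lambda^\nu\,S(u^\nu,u_1,\dots,u_1),$$
so that $G(u^\nu)=\Pi s_\nu$. The $s_\nu$ are mutually orthogonal. Since $\|S(u^\zeta)\|^2=\zeta!/k!$ for $|\zeta|=k$,
$$\|s_\nu\|\ge\lambda_1^{k-j}\sigma_{j,m}\Big(\frac{\nu!\,(k-j)!}{k!}\Big)^{1/2}\ge2^{-k/2}\lambda_1^{k-j}\sigma_{j,m}\Big(\frac{\nu!}{j!}\Big)^{1/2}.$$
By Bessel's inequality, $\sum_\nu\|(I-\Pi)s_\nu\|^2/\|s_\nu\|^2\le r$. Hence some $\nu$ satisfies
$$\|G(u^\nu)\|\ge\sqrt{1-r/m}\,\|s_\nu\|.$$

For this $\nu$, consider the complex unit vectors $z_\varphi=\sum_i\sqrt{\nu_i/j}\,e^{\mathrm i\varphi_i}u_i$. The Fourier coefficient of $\varphi\mapsto G(z_\varphi,\dots,z_\varphi)$ at frequency $\nu$ is
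$$\frac{j!}{\nu!}\Big(\frac{\nu^\nu}{j^j}\Big)^{1/2}G(u^\nu).$$
By (4), applied to $G$, its norm is at most $2^{j/2}\|G\|$. Using $\nu^\nu\ge\nu!$ and $j^j\le e^jj!$, we get
$$\|G(u^\nu)\|\le(2e)^{j/2}\Big(\frac{\nu!}{j!}\Big)^{1/2}\|G\|.$$
The three displayed inequalities, together with $j\le k$, give the result. ∎

*Proof of Corollary 8.* (a) For $R\ge2$, the number of $j$-tuples with $i_1\cdots i_j\le R$ is of order $R(\log R)^{j-1}$ (see Krieg, 2018). Restricting to sorted tuples changes the count by a factor of at most $j!$. Inverting gives
$$\sigma_{j,m}\asymp m^{-\beta}(\log m)^{\beta(j-1)}.$$

For $\rho_{l,m}$, the case $l=0$ and the unweighted case are immediate. Otherwise, let $N(t)$ count the products $\lambda_{i_1}\cdots\lambda_{i_l}\mu_p$ that exceed a small $t>0$.

- If $\alpha<\beta$, summing over $p$ first gives $N(t)\lesssim t^{-1/\alpha}(\sum_i\lambda_i^{1/\alpha})^l$, and the series converges. The tuple $(1,\dots,1)$ gives a matching lower bound. Thus $\rho_{l,m}\asymp m^{-\alpha}$.
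- If $\alpha=\beta$, there are $l+1$ factors with the same decay. Thus $\rho_{l,m}\asymp m^{-\beta}(\log m)^{\beta l}$.
- If $\alpha>\beta$ or $\dim Y<\infty$, summing over the input indices first gives $N(t)\lesssim t^{-1/\beta}(\log(1/t))^{l-1}\sum_p\mu_p^{1/\beta}$, and the series converges. The term $p=1$ gives a matching lower bound. Thus $\rho_{l,m}\asymp m^{-\beta}(\log m)^{\beta(l-1)}$.

By (3), $\delta_j(r)\asymp\phi_j(r)$ for each nonzero entry of the table. In the last row, $\delta_k(r)=0$ for $r\ge M$, since $\mu_{M+1}=0$. Finally $\phi_j(K_kr)\asymp\phi_j(r)$, so (8) gives the claim.

(b) The number of sorted $k$-tuples with sum at most $R$ is $(1+o(1))R^k/k!^2$. Hence $\log\sigma_{k,r+1}=-(1+o(1))\,b\,(k!^2r)^{1/k}$. We have $\max_j\delta_j(r)=\sigma_{k,r+1}$, as observed after Theorem 11. Now use the upper bound in (8), and (9) with $j=k$ and $m=r+1$. ∎

*Proof of Proposition 9.* Take $C=\operatorname{diag}(1,s)$ with $0<s<1$, and $Y=\ell^2$. Then $\max_j\delta_j(L)=s^L$. Define the homogeneous polynomials of degree $k$
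$$b(x,y)=x^{k-30L}\big(\operatorname{Im}(x+\mathrm iy)^{30}\big)^L,$$
$$P(x,y)=\frac1{\sqrt2}\Big(\frac{x^k}{\sqrt L},\frac{x^{k-1}y}{\sqrt L},\dots,\frac{x^{k-L+1}y^{L-1}}{\sqrt L},\ b(x,y)\Big)\in\mathbb R^{L+1}\subset Y.$$
On the unit circle, $\|P(x,y)\|\le1$. By Banach's theorem, applied to each $\langle P,\omega\rangle$, the symmetric tensor $B$ of $P$ has $\|B\|\le1$.

The values of any $T\in\mathcal T(L,\dots,L)$ span at most $L$ dimensions. So they are orthogonal to some unit vector $\omega=(\omega_0,\dots,\omega_L)\in\mathbb R^{L+1}$. Put $a=30^{-1/2}$. Testing on the vectors $(1,t)$ gives
$$E(L,\dots,L)\ge\frac{s^L\,\Theta(s)}{\sqrt2\,(1+a^2)^{k/2}},\qquad \Theta(s)=\min_{\|\omega\|=1}\ \max_{|t|\le a}\frac{\sqrt2\,|\langle P(1,st),\omega\rangle|}{s^L}.$$

Uniformly in $|t|\le a$ and $\|\omega\|=1$,
$$\frac{\sqrt2\,\langle P(1,st),\omega\rangle}{s^L}=\sum_{l<L}\frac{\omega_l\,s^{l-L}}{\sqrt L}\,t^l+30^L\omega_L\,t^L+O(s).$$
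Consider a sequence $s\to0$ along which $\Theta(s)$ is bounded, with minimizers $\omega$. The polynomials on the right are then bounded on $[-a,a]$, so their coefficients are bounded. This forces $\omega_l\to0$ for $l<L$, and hence $|\omega_L|\to1$. Chebyshev's bound now gives
$$\liminf_{s\to0}\Theta(s)\ge2(15a)^L=2\,(7.5)^{L/2}\ge2e^L.$$
Also $(1+a^2)^{k/2}\le e^{k/60}\le e^{(L+1)/2}$. Therefore
$$\liminf_{s\to0}\,s^{-L}E(L,\dots,L)\ge\sqrt2\,e^{(L-1)/2},$$
and any sufficiently small $s$ has the required property. ∎
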